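\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}

\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\F{{\mathbb F}_2}
\def\C{{\mathcal C}}
\def\Y{{\mathcal Y}}
\def\ny{{\tilde Y}}
\def\one{{\mathbf 1}}
\def\pp{{\mathsf{pp}}}
\def\crs{{\mathsf{crs}}}
\def\pf{{\mathsf{pf}}}
\def\err{{\mathsf{err}}}
\def\TV{{D_{\mathrm{TV}}}}
\def\im{{\mathrm{Im}\,}}

\title{When Knowing the Noise Rates is Necessary\\ for Efficient Learning with Label Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that learning from noisy labels without the noise rates can be intractable even when learning with them is easy. Under standard subexponential cryptographic assumptions, we construct a family of $K$-class classifiers that is PAC learnable in time polynomial in the length of an instance, for every feature distribution and every known, well-conditioned transition matrix. When the matrix is withheld, reaching accuracy above $5/K$ takes time $2^{K^{\Omega(1)}}$. This holds although the matrix is independent of the target, the noise rate tends to zero, and every entry is known up to a factor $1\pm o(1)$. The noise is of the uniform off-diagonal type, for which the Total Variation objective is exactly robust. Hence no robust loss and no estimator of the rates can always replace knowledge of them, and the classical exhaustive search over rates cannot be made polynomial in $K$. In contrast, we prove that statistical query learners never need the rates under this type of noise.
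\end{abstract}

\section{Introduction}

Training labels are often wrong, and the rates at which they are wrong are seldom known. A learner that has the transition matrix $T$ can undo the noise in expectation \citep{natarajan,patrini}. A large literature tries to manage without $T$, either by estimating it or by optimizing an objective that the noise does not disturb \citep{ghosh,xu,peer,weiliu}. A clean example of the second approach is due to \citet{weiliu}. Suppose that every class other than $j$ is flipped to $j$ with the same probability $e_j$. For a classifier $h$, let $P_{h\times Y}$ be the joint distribution of $h(X)$ and the clean label $Y$, and let $Q_{h\times Y}$ be the product of its marginals. Define $\tilde P,\tilde Q$ likewise for the noisy label $\ny$. Then the Total Variation (TV) divergence satisfies
\begin{align}\label{eq:tv}
\TV(\tilde P_{h\times\ny}\|\tilde Q_{h\times\ny})=\Big(1-\sum_j e_j\Big)\,\TV(P_{h\times Y}\|Q_{h\times Y}),
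\end{align}
so its maximizers do not depend on the rates.

Such identities do not say whether a maximizer can be found. We study the question they leave open: \emph{if a problem can be learned efficiently with the noise rates, can it be learned efficiently without them?} For two classes the answer is yes, since one can try all rates on a grid and keep the best outcome \citep{kearns}. For $K$ classes the grid has size exponential in $K$. One might hope that a good robust objective, or a good estimator of $T$, removes this cost.

We prove that in general nothing does. The starting point is that unknown rates hide the clean class frequencies, so a classifier whose class frequencies spell out its own description is easy to learn only with $T$. This settles the question for one fixed feature distribution. It fails for PAC learning, because another distribution can delete the informative classes. We arrange that deleting any one of them makes the \emph{unlabeled} instances reveal the classifier. Our contributions are as follows:
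\begin{itemize}
\item We give a class that is learnable in polynomial time for all distributions and all known well-conditioned $T$, but needs time $2^{K^{\Omega(1)}}$ when $T$ is unknown (Theorem~\ref{thm:main}). The lower bound covers all algorithms and all hypothesis spaces.
\item On the same problem, it is intractable to reach even a $O(1/K)$ fraction of the optimum of the robust objective in Eqn.~(\ref{eq:tv}). It is also intractable to estimate $T$, although every instance is an anchor point (Corollary~\ref{cor:est}).
\item We show that every class learnable from statistical queries is efficiently learnable under this noise without the rates, for any number of classes (Theorem~\ref{thm:sq}).
\end{itemize}

\subsection{Related works}

Random classification noise was introduced by \citet{angluin}. \citet{kearns} showed that statistical query (SQ) learners tolerate it, given only an upper bound on the rate. \citet{ralaivola} showed that, for binary labels, class-dependent rates do not change what is efficiently learnable. With many classes, $T$ can be estimated from anchor points \citep{patrini}, by volume minimization \citep{li}, or by selective classification \citep{dejuan}. These estimators first need a good predictor of the noisy label. \citet{dmrt} proved SQ lower bounds for multiclass linear classifiers under a known singular matrix. Our hard matrices are close to the identity, and the difficulty comes only from not knowing them. We are not aware of an earlier separation between known and unknown noise rates in efficient distribution-free learning.

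Our construction borrows several ideas. Classifiers whose labels encode their own key appear in \citet{dgr}, and \citet{blanc} use cryptography to separate two adversarial noise models. \citet{bun} use zero-knowledge proofs to confine a distribution-free learner to well-formed instances. Turning a forbidden value of a hidden linear map into linear equations on tensors goes back to \citet{friedl} and \citet{arorage}. We also use the decoding method of \citet{prange}, and the observation of \citet{acps} that noisy parities can safely hide affine functions of their own secret.

\section{Learning with and without the noise rates}

An instance $X\in\{0,1\}^N$ is drawn from an arbitrary distribution $\mathcal D$. Its clean label is $Y=c(X)\in\Y$, where $|\Y|=K$ and the target $c$ belongs to a class $\C$. The learner sees independent copies of $(X,\ny)$, where $\P(\ny=j\mid X,Y=i)=T_{i,j}$. We write $\err(h):=\P(h(X)\ne Y)$ and $\kappa(T):=\max_{i,j}|(T^{-1})_{i,j}|$. A learner that knows $T$ can estimate clean expectations by backward correction: for every bounded $\phi$,
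\begin{align}\label{eq:back}
\E\big[\phi(X)\,(T^{-1})_{\ny,j}\big]=\E\big[\phi(X)\,\one(Y=j)\big].
\end{align}
The noise in Eqn.~(\ref{eq:tv}) is
\[
\textsf{Uniform off-diagonal noise:}\qquad T_{i,j}=(1-\eta)\one(i=j)+e_j,\qquad e_j\ge0,\quad \eta:=\sum_j e_j .
\]
Here $(T^{-1})_{i,j}=(\one(i=j)-e_j)/(1-\eta)$. We always take $\eta\le1/3$, so $\kappa(T)\le3/2$. Since $T_{i,i}-T_{i,j}\in[1/3,1]$ for $i\neq j$, noisy accuracy can be used to compare classifiers:
\begin{align}\label{eq:select}
\tfrac13\err(h)\le \P(c(X)=\ny)-\P(h(X)=\ny)\le\err(h).
\end{align}

\begin{definition}
$\C$ is \emph{efficiently learnable with the rates} if one algorithm, given $\epsilon$ and $T$, does the following for every $\mathcal D$, every $c\in\C$ and every invertible $T$: in time $\mathrm{poly}(N,K,\kappa(T),1/\epsilon)$ it outputs $h$ such that $\err(h)\le\epsilon$ with probability at least $2/3$. It is \emph{efficiently learnable without the rates} if this holds when $T$ is withheld and is promised to be uniform off-diagonal.
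\end{definition}
Running times include the time to evaluate $h$. The learner without the rates has to handle only one simple family of matrices, which makes a lower bound against it stronger.

\subsection{Assumptions}

By Eqn.~(\ref{eq:select}), maximizing the empirical noisy accuracy learns any class of polynomial-size circuits from polynomially many examples. A separation is therefore impossible if $\mathrm P=\mathrm{NP}$, and some assumption is needed. Call two experiments with parameter $m$ \emph{subexponentially indistinguishable} if, for some $c_0>0$ and all large $m$, no circuit of size $2^{m^{c_0}}$ distinguishes them with advantage $2^{-m^{c_0}}$.

\begin{assumption}[Learning parity with noise, LPN]\label{as:lpn}
Let $s\in\F^m$ be uniform. Independent samples $(\alpha,\langle\alpha,s\rangle+\nu)$, with $\alpha$ uniform and $\nu\sim\mathrm{Bernoulli}(m^{-1/2})$, are subexponentially indistinguishable from uniform samples.
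\end{assumption}

\begin{assumption}[Non-interactive zero-knowledge proofs]\label{as:nizk}
Every NP language has a polynomial-time proof system, with a reference string $\crs$ and security parameter $m$, such that: (I) honest proofs are always accepted; (II) except with probability $2^{-m^{\Omega(1)}}$ over $\crs$, no false statement of the given polynomial length has an accepted proof; (III) a polynomial-time simulator, given statements but no witnesses, produces $\crs$ and any number of proofs that are subexponentially indistinguishable from honest ones when the statements are true.
\end{assumption}

Assumption~\ref{as:lpn} is the subexponential form of the assumption of \citet{alekhnovich}. It yields pseudorandom generators with subexponential security and any polynomial stretch \citep{bfkl,hill}. Assumption~\ref{as:nizk} follows from the subexponential hardness of either learning with errors \citep{ps} or the decisional linear problem \citep{gos}.

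\subsection{Main result}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:lpn} and~\ref{as:nizk} there are a constant $c_1>0$ and, for every large power of two $K$, a class $\C$ of $K$-class classifiers on $N=2^{\Theta(\log^2K)}$ bits, computable by circuits of size $\mathrm{poly}(N)$, such that:
\begin{enumerate}
\item[(I)] $\C$ is efficiently learnable with the rates.
\item[(II)] Let $\eta,\zeta\in[K^{-1/10},1/3]$. There are a random pair $(c,\mathcal D)$ and an independent random uniform off-diagonal matrix $T$, with $\sum_je_j=\eta$ and $|e_j-\eta/K|\le\zeta\eta/K$ for all $j$, such that every learner that is not given $T$ and runs in time $2^{K^{c_1}}$ outputs $h$ with
\[
\E\big[\P(h(X)=Y)\big]\le\frac5K,\qquad \E\big[\TV(\tilde P_{h\times\ny}\|\tilde Q_{h\times\ny})\big]\le\frac1K .
\]
The target itself has accuracy $1$ and noisy TV divergence at least $(1-\eta)(1-4/K)$.
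\end{enumerate}
\end{theorem}

In terms of $N$, the lower bound is $\exp(2^{\Omega(\sqrt{\log N})})$, which exceeds every quasi-polynomial. It can also be read as a statement about few classes. If we pad the instances with ignored bits until $N=2^{K^{c_1/2}}$, the gap is still super-polynomial and $K$ is only polylogarithmic in $N$.

\begin{corollary}\label{cor:est}
In the setting of Theorem~\ref{thm:main}(II), an algorithm running in time $2^{K^{c_1}}/4$ estimates all $e_j$ with error below $\zeta\eta/K$ with probability at most $15/K$.
\end{corollary}

\section{A class that is learnable with the rates}\label{sec:class}

Let $K=2^{k+1}$ and set
\[
n:=K/4,\quad \lambda:=\lceil n^{1/10}\rceil,\quad \mu:=2/\sqrt n,\quad d:=3\lambda,\quad \Delta:=(n+1)^k,\quad M:=2\Delta .
\]

\paragraph{Labels} The label set is $\Y:=\F^k\times\F$. We call $z\in\F^k$ a \emph{carrier} if its first coordinate is $1$. There are $n$ carriers and $n$ non-carriers. The secret of a classifier is a vector $s\in\F^n$ whose coordinates are indexed by the carriers. For a non-carrier $z$ we put $s_z:=0$. The classifier will only output labels of the form $(z,s_z)$.

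\paragraph{Instances} Fix a subexponentially secure pseudorandom generator $G:\{0,1\}^\lambda\to\F^{3\lambda}\times\F^{k\times n}$. A \emph{public string} $\pp=(\crs,L,\psi,H,o)$ consists of:
\begin{itemize}
\item a reference string $\crs$, with security parameter $\lambda$, for proving membership in $\im G$;
\item a linear map $L:\F^{k\times n}\to\F^{3\lambda}$;
\item a polynomial $\psi$ of degree less than $M$ over the field with $2^{kn}$ elements, viewed through fixed embeddings as a map $\F^{3\lambda}\to\F^{k\times n}$;
\item a matrix $H\in\F^{20n\times n}$ and a vector $o\in\F^{20n}$.
\end{itemize}
For $\xi=(\xi_0,\xi_1)\in\F^{3\lambda}\times\F^{k\times n}$ define
\begin{align}\label{eq:feistel}
r(\xi):=\xi_0+L\xi_1,\qquad a(\xi):=\xi_1+\psi(r(\xi)).
\end{align}
The map $\xi\mapsto(r,a)$ is a bijection and is easy to invert. An instance is a tuple $x=(\pp',\xi,\pf,b)$ with $b\in\F^k$. Its length $N$ satisfies $M\le N\le M\cdot\mathrm{poly}(K)$. We call $x$ \emph{active for $\pp$} if $\pp'=\pp$ and $\pf$ is accepted under $\crs$ as a proof that $\xi\in\im G$. Anyone can test this.

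\paragraph{Classifiers} With $z(x):=a(\xi)s+b\in\F^k$, define
\[
c_{\pp,s}(x):=\begin{cases}\big(z(x),\,s_{z(x)}\big)&\text{if $x$ is active for $\pp$,}\\ (0,0)&\text{otherwise.}\end{cases}
\]
The class $\C$ consists of all $c_{\pp,s}$ for which $(\pp,s)$ is \emph{good}, a property that we define next.

\subsection{Good parameters}

Let $\Omega:=\F^{k\times(n+1)}$. For $v\in\Omega$ with rows $v_1,\dots,v_k$, let $v^\otimes:=v_1\otimes\cdots\otimes v_k\in\F^\Delta$. For a subspace $W\subseteq\F^\Delta$, put $Z_W:=\{v:v^\otimes\in W\}$, and for $v\in Z_W$ put
\[
U_i(v):=\{u\in\F^{n+1}: v_1\otimes\cdots\otimes v_{i-1}\otimes u\otimes v_{i+1}\otimes\cdots\otimes v_k\in W\}.
\]
This is a subspace that contains $v_i$ and depends only on the other rows. A \emph{sweep} from $v$ goes through $i=1,\dots,k$, and at step $i$ replaces row $i$ of the current point by a uniform element of its $U_i$. The point stays in $Z_W$. We call $v\in Z_W$ \emph{irregular} for $W$ if, with probability more than $2^{-k-1}$, its sweep meets some $U_i$ of codimension greater than $d$. Otherwise $v$ is \emph{regular}.

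\begin{definition}
The pair $(\pp,s)$ is \emph{good} if the following hold, where $|\cdot|$ is Hamming weight.
\begin{enumerate}
\item[(G1)] Only strings in $\im G$ have accepted proofs.
\item[(G2)] $|Hu|\ge5n$ for all $u\ne0$, and $|o+Hs|\le40\mu n$.
\item[(G3)] For any distinct $\xi^{(1)},\dots,\xi^{(M)}\in\im G$ and any columns $t^{(1)},\dots,t^{(M)}\in\F^k$, one of the points $(a(\xi^{(l)})\mid t^{(l)})\in\Omega$ is regular for the span of the tensors of these $M$ points.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:good}
Draw $\crs$ honestly, draw $s,L,\psi,H$ uniformly, and let $o$ be $Hs$ plus independent $\mathrm{Bernoulli}(\mu)$ errors. Then $(\pp,s)$ is good with probability $1-2^{-K^{\Omega(1)}}$.
\end{lemma}

\subsection{A missing class reveals the classifier}

\begin{lemma}\label{lem:missing}
There is a randomized $\mathrm{poly}(N)$-time procedure with the following property. Let $(\pp,s)$ be good and let $z^\circ$ be a carrier. The procedure is given $\pp$, $z^\circ$, and any $M$ active instances that have distinct $\xi$ and all satisfy $z(x)\ne z^\circ$. It returns a list that contains $s$ with probability at least $0.99$.
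\end{lemma}

No labels are used here. The condition $z(x)\neq z^\circ$ says that a product of $k$ affine functions of $s$ vanishes. A sweep isolates one factor and confines $s$ to an affine subspace of dimension at most $d$. The noisy equations $o\approx Hs$ are useless in dimension $n$, but they are easy to solve in dimension $d\ll1/\mu$. The proofs $\pf$ leave only $2^\lambda$ possible matrices $a(\xi)$, which is what makes (G3) possible.

Algorithm~\ref{alg} now has three ways to succeed. If every carrier has noticeable mass, the clean class frequencies display $s$. If some carrier does not, Lemma~\ref{lem:missing} finds $s$. If too few distinct $\xi$ occur for the lemma to apply, the labels can be memorized.

\begin{algorithm}[ht]
\caption{Learning $\C$ with the rates}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Inputs}: $T$, $\epsilon$, noisy examples. Set $m:=\lceil400M/\epsilon\rceil$ and $\theta:=1/(100m)$. All estimates use Eqn.~(\ref{eq:back}) and fresh examples.
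\STATE Draw $m$ instances and let $\mathcal P$ be the set of public strings that they carry. Start a list of candidates with the constant classifier $(0,0)$.
\STATE Estimate every $\P(Y=j)$ to within $\theta/3$. For each carrier $z$, let $s'_z$ be the bit $\beta$ for which $(z,\beta)$ has the larger estimate. Add $c_{\pp',s'}$ for each $\pp'\in\mathcal P$.
\STATE For each $\pp'\in\mathcal P$ and each carrier $z^\circ$: if $M$ of the $m$ instances are active for $\pp'$ and have distinct $\xi$, apply Lemma~\ref{lem:missing} to them, and add $c_{\pp',s'}$ for each $s'$ returned.
\STATE For each $\pp'\in\mathcal P$ add a lookup table. Group the instances active for $\pp'$ into \emph{cells} by $(\xi,b)$. On each cell seen in a fresh sample, predict the $j$ with the largest estimate of $\P(X\in\text{cell},Y=j)$. Elsewhere predict $(0,0)$.
\STATE Estimate the clean accuracy of every candidate to within $\epsilon/4$, and return the best.
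\end{algorithmic}
\end{algorithm}

\section{When the rates are needed}

\subsection{The hard problem}\label{sec:hard}

Draw $(\pp,s)$ as in Lemma~\ref{lem:good}, conditioned on being good, and let $c=c_{\pp,s}$. Put $\rho:=\frac{\eta\zeta}{2(1-\eta)}\le\frac1{12}$, and define a distribution $p$ on $\F^k$ by
\[
p(z):=\rho/n\ \text{ for carriers},\qquad p(z):=(1-\rho)/n\ \text{ for non-carriers}.
\]
To sample from $\mathcal D$, let $\xi$ be the output of $G$ on a uniform seed, let $\pf$ be an honest proof, draw $z\sim p$, and output $(\pp,\xi,\pf,a(\xi)s+z)$. The clean label is $(z,s_z)$.

For the noise, draw an independent uniform bit $\omega_z$ for each carrier, and set
\begin{align}\label{eq:rates}
e_{(z,\beta)}:=\frac\eta K\cdot\begin{cases}1&\text{if $z$ is not a carrier},\\ 1-\zeta&\text{if $z$ is a carrier and }\beta=\omega_z,\\ 1+\zeta&\text{if $z$ is a carrier and }\beta\ne\omega_z.\end{cases}
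\end{align}
We chose $\rho$ so that $(1-\eta)\rho/n=2\zeta\eta/K$. Therefore
\begin{align}\label{eq:mask}
\omega_z=s_z\quad\Longrightarrow\quad \P(\ny=(z,0))=\P(\ny=(z,1))=(1+\zeta)\eta/K .
\end{align}
So the noisy class frequencies hide about half of the bits of $s$.

The learner might try to invoke Lemma~\ref{lem:missing} by filtering examples according to their noisy labels. This fails because, given any noisy label, each carrier keeps probability $1/\mathrm{poly}(K)$, while $M$ is super-polynomial in $K$. In the Appendix we rule out every strategy, by showing that the instances are indistinguishable from instances that are independent of their labels.

\subsection{When they are not needed}

The exponential dependence on a power of $K$ is the right form for the lower bound. The grid search of \citet{kearns} gives the following well-known upper bound.

\begin{proposition}\label{prop:grid}
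If $\C$ is efficiently learnable with the rates, then it is learnable without them in time $(NK/\epsilon)^{O(K)}$.
\end{proposition}

Theorem~\ref{thm:main} shows that the exponent $O(K)$ cannot be replaced by $K^{o(1)}$. For an important family of learners, however, it can be replaced by a constant. Call $\C$ \emph{efficiently SQ learnable} if, for every $\mathcal D$ and $c\in\C$, it can be learned in polynomial time from inverse-polynomial approximations of clean expectations $\E[\phi(X,Y)]$, where each $\phi$ is efficiently computable and $|\phi|\le1$.

\begin{theorem}\label{thm:sq}
Every efficiently SQ learnable class is efficiently learnable without the rates.
\end{theorem}

The reason is that an SQ learner can be run on two classes at a time, which requires guessing only three numbers. The other classes are subtracted in expectation. The linear algebra in Lemma~\ref{lem:missing} needs them to be absent from the sample itself.

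\section{Conclusion}

An objective can be exactly robust to label noise and still fail to replace knowledge of the noise rates. On our class, the TV divergence can be nearly maximized in polynomial time when the rates are known, and cannot be usefully approximated when they are not. So a method that dispenses with the rates must use some structure of the learning problem, and SQ learnability is enough under uniform off-diagonal noise.

Our class is artificial, and the lower bound is exponential in a power of $K$, not in a power of $N$. We leave open whether the stronger gap holds, and whether natural classes such as linear classifiers show a gap when $T$ is an arbitrary unknown well-conditioned matrix.

\begin{thebibliography}{99}\small
\bibitem[Alekhnovich(2003)]{alekhnovich} M. Alekhnovich. More on average case vs approximation complexity. \emph{FOCS}, 2003.
\bibitem[Angluin \& Laird(1988)]{angluin} D. Angluin and P. Laird. Learning from noisy examples. \emph{Machine Learning}, 1988.
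\bibitem[Applebaum et al.(2009)]{acps} B. Applebaum, D. Cash, C. Peikert, and A. Sahai. Fast cryptographic primitives and circular-secure encryption based on hard learning problems. \emph{CRYPTO}, 2009.
\bibitem[Arora \& Ge(2011)]{arorage} S. Arora and R. Ge. New algorithms for learning in presence of errors. \emph{ICALP}, 2011.
\bibitem[Blanc et al.(2025)]{blanc} G. Blanc, Y. Huang, T. Malkin, and R. Servedio. Is nasty noise actually harder than malicious noise? Preprint, 2025.
\bibitem[Blum et al.(1993)]{bfkl} A. Blum, M. Furst, M. Kearns, and R. Lipton. Cryptographic primitives based on hard learning problems. \emph{CRYPTO}, 1993.
\bibitem[Bun \& Zhandry(2016)]{bun} M. Bun and M. Zhandry. Order-revealing encryption and the hardness of private learning. \emph{TCC}, 2016.
\bibitem[Decatur et al.(1997)]{dgr} S. Decatur, O. Goldreich, and D. Ron. Computational sample complexity. \emph{COLT}, 1997.
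\bibitem[de Juan et al.(2026)]{dejuan} X. de Juan, S. Mazuelas, Y. Zhu, and C. Scott. Estimation of the label-noise transition matrix with performance guarantees via selective classification. arXiv:2609.39829, 2026.
\bibitem[Diakonikolas et al.(2025)]{dmrt} I. Diakonikolas, M. Ma, L. Ren, and C. Tzamos. Statistical query hardness of multiclass linear classification with random classification noise. arXiv:2502.11413, 2025.
\bibitem[Friedl et al.(2003)]{friedl} K. Friedl, G. Ivanyos, F. Magniez, M. Santha, and P. Sen. Hidden translation and orbit coset in quantum computing. \emph{STOC}, 2003.
\bibitem[Ghosh et al.(2017)]{ghosh} A. Ghosh, H. Kumar, and P. S. Sastry. Robust loss functions under label noise for deep neural networks. \emph{AAAI}, 2017.
\bibitem[Groth et al.(2012)]{gos} J. Groth, R. Ostrovsky, and A. Sahai. New techniques for noninteractive zero-knowledge. \emph{Journal of the ACM}, 2012.
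\bibitem[H{\aa}stad et al.(1999)]{hill} J. H{\aa}stad, R. Impagliazzo, L. Levin, and M. Luby. A pseudorandom generator from any one-way function. \emph{SIAM Journal on Computing}, 1999.
\bibitem[Kearns(1998)]{kearns} M. Kearns. Efficient noise-tolerant learning from statistical queries. \emph{Journal of the ACM}, 1998.
\bibitem[Li et al.(2021)]{li} X. Li, T. Liu, B. Han, G. Niu, and M. Sugiyama. Provably end-to-end label-noise learning without anchor points. \emph{ICML}, 2021.
\bibitem[Liu \& Guo(2020)]{peer} Y. Liu and H. Guo. Peer loss functions: Learning from noisy labels without knowing noise rates. \emph{ICML}, 2020.
\bibitem[Natarajan et al.(2013)]{natarajan} N. Natarajan, I. Dhillon, P. Ravikumar, and A. Tewari. Learning with noisy labels. \emph{NeurIPS}, 2013.
\bibitem[Patrini et al.(2017)]{patrini} G. Patrini, A. Rozza, A. Menon, R. Nock, and L. Qu. Making deep neural networks robust to label noise: A loss correction approach. \emph{CVPR}, 2017.
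\bibitem[Peikert \& Shiehian(2019)]{ps} C. Peikert and S. Shiehian. Noninteractive zero knowledge for NP from (plain) learning with errors. \emph{CRYPTO}, 2019.
\bibitem[Prange(1962)]{prange} E. Prange. The use of information sets in decoding cyclic codes. \emph{IRE Transactions on Information Theory}, 1962.
\bibitem[Ralaivola et al.(2006)]{ralaivola} L. Ralaivola, F. Denis, and C. Magnan. CN = CPCN. \emph{ICML}, 2006.
\bibitem[Wei \& Liu(2021)]{weiliu} J. Wei and Y. Liu. When optimizing $f$-divergence is robust with label noise. \emph{ICLR}, 2021.
\bibitem[Xu et al.(2019)]{xu} Y. Xu, P. Cao, Y. Kong, and Y. Wang. $L_{\mathrm{DMI}}$: A novel information-theoretic loss function for training deep nets robust to label noise. \emph{NeurIPS}, 2019.
\end{thebibliography}

\appendix
\section{Proofs}

Throughout, $K$ is large enough. In particular $k=o(\lambda)$ and $\mu\lambda=O(K^{-2/5})$.

\subsection{Proof of Lemma \ref{lem:good}: most parameters are good}

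\begin{proof}
(G1) is part (II) of Assumption~\ref{as:nizk}.

For (G2), fix $u\ne0$. The vector $Hu$ is uniform, so Hoeffding's inequality gives $\P(|Hu|<5n)\le e^{-2.5n}$, and we take a union bound over $2^n$ vectors. The weight $|o+Hs|$ has mean $20\mu n=40\sqrt n$, and it exceeds twice its mean with probability $e^{-\Omega(\sqrt n)}$.

For (G3) we first show that irregular points are rare, and then take a union bound.

\paragraph{Irregular points are rare} Fix $W$ and $i$. Partition $Z_W$ according to all rows other than $i$. Each part is a copy of its subspace $U_i$, and step $i$ of the sweep resamples uniformly inside the part. So every step preserves the counting measure on $Z_W$. The parts whose $U_i$ has codimension greater than $d$ contain at most $2^{-d}|\Omega|$ points in total. Hence
\[
\sum_{v\in Z_W}\P(\text{the sweep from $v$ meets codimension}>d)\le k2^{-d}|\Omega| ,
\]
and at most $k2^{k+1-d}|\Omega|$ points are irregular. Fixing the last column loses a factor of at most $2^k$. Thus, for fixed $t$ and uniform $a\in\F^{k\times n}$,
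\begin{align}\label{eq:rare}
\P\big((a\mid t)\text{ lies in $Z_W$ and is irregular}\big)\le 2^{3k+1-d}.
\end{align}

\paragraph{Union bound} Two distinct strings $\xi,\xi'$ have $r(\xi)=r(\xi')$ with probability at most $2^{-3\lambda}$ over $L$. So $r$ is injective on $\im G$ except with probability $2^{-\lambda}$. Fix such an $L$. Over the choice of $\psi$, the matrices $a(\xi)$ for $\xi\in\im G$ are then uniform and $M$-wise independent.

Fix an ordered sequence of $M=2\Delta$ pairs $(\xi^{(l)},t^{(l)})$ with distinct $\xi^{(l)}\in\im G$, and let $W$ be the span of the tensors of the first $\Delta$ points. Conditioned on these points, the last $\Delta$ matrices are independent and uniform. By Eqn.~(\ref{eq:rare}), the last $\Delta$ points are all irregular members of $Z_W$ with probability at most $2^{(3k+1-d)\Delta}$. There are at most $2^{2(\lambda+k)\Delta}$ sequences. The probability that this happens for some sequence is therefore at most $2^{(5k+1-\lambda)\Delta}\le2^{-\lambda}$.

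Suppose that it happens for none. The tensors lie in a space of dimension $\Delta$, so any $M$ points as in (G3) can be ordered so that the first $\Delta$ tensors span all of them. The last $\Delta$ points then lie in $Z_W$, and one of them is regular.
\end{proof}

\subsection{Proof of Lemma \ref{lem:missing}: recovery from a missing class}

\begin{proof}
Map each given instance to the point $v=(a(\xi)\mid b+z^\circ+\one)\in\Omega$, where $\one$ is the all-ones column. Let $W$ be the span of the $M$ tensors, and let $\hat s:=(s,1)$. We have $\langle v_i,\hat s\rangle=z(x)_i+z^\circ_i+1$, so
\[
\langle v^\otimes,\hat s^{\otimes k}\rangle=\prod_{i=1}^k\langle v_i,\hat s\rangle=\one(z(x)=z^\circ)=0 .
\]
Thus $\hat s^{\otimes k}$ annihilates $W$, and
\begin{align}\label{eq:vanish}
\prod_{i=1}^k\langle v_i,\hat s\rangle=0\qquad\text{for every }v\in Z_W .
\end{align}

\paragraph{The procedure} Run $2^{k+5}$ independent sweeps from each of the $M$ points. Whenever a sweep meets a subspace $U_i$ of codimension at most $d$, form the affine space
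\[
A:=\{s'\in\F^n:(s',1)\perp U_i\},
\]
which has at most $2^d$ elements. Choose $3d+5$ row indices $l$ of $H$ independently and uniformly. If the equations $\langle H_l,s'\rangle=o_l$ have a unique solution $s'\in A$, add it to the list. Every step is linear algebra in dimension $O(\Delta)$, so the running time is $\mathrm{poly}(N)$.

\paragraph{Finding a small space that contains $s$} By (G1) and (G3), one starting point is regular. Consider a sweep from it, and call step $i$ \emph{revealing} if $\hat s\perp U_i$. At a step that is not revealing, the new row has inner product $1$ with $\hat s$ with probability exactly $1/2$. So with probability at least $2^{-k}$ this happens at every step before the first revealing one, or at all steps if none is revealing. The latter case is impossible, since the final point would violate Eqn.~(\ref{eq:vanish}). Hence a revealing step occurs with probability at least $2^{-k}$. By regularity, a revealing step of codimension at most $d$ occurs with probability at least $2^{-k-1}$. At that step $s\in A$.

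\paragraph{Finding $s$ in it} By (G2), at most a $2\mu$ fraction of the equations are false for $s$. So $s$ violates a chosen equation with probability at most $2\mu(3d+5)\le1/4$. Again by (G2), a fixed $s'\ne s$ agrees with $s$ on all chosen rows with probability at most $(3/4)^{3d+5}\le2^{-d}/4$. Therefore $s$ is the unique solution in $A$ with probability at least $1/2$.

Each sweep from the regular point thus outputs $s$ with probability at least $2^{-k-2}$. All of them fail with probability at most $e^{-8}<0.01$.
\end{proof}

\subsection{Main results: Proof of Theorem \ref{thm:main}(I)}

\begin{proof}
Let the target be $c_{\pp,s}$, and say ``active'' for ``active for $\pp$''. The variables averaged in Eqn.~(\ref{eq:back}) are bounded by $\kappa(T)$. By Hoeffding's inequality, polynomially many examples make all estimates used below accurate with probability $0.99$, and Algorithm~\ref{alg} runs in polynomial time. In view of Step 6, it suffices to show that, with probability at least $0.9$, some candidate has error at most $\epsilon/2$.

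If the active instances have mass at most $\epsilon/4$, the constant $(0,0)$ is such a candidate. Otherwise $\pp\in\mathcal P$ with probability at least $0.99$, and there are three cases.

\paragraph{Case 1} Every carrier $z$ has $\P(X\text{ active},\,z(X)=z)\ge\theta$. Then the class $(z,s_z)$ has probability at least $\theta$, while $(z,s_z+1)$ has probability $0$. Step 3 finds $s'=s$, so the target is a candidate.

\paragraph{Case 2} There is a set $S$ of fewer than $M$ strings with $\P(X\text{ active},\,\xi\notin S)\le\epsilon/4$. The strings in $S$ give fewer than $M2^k$ cells, and the target is constant on each cell. Take the sample in Step 5 large enough that the estimates for any fixed $M2^k$ cells are within $\epsilon/(12M2^k)$. The table for $\pp$ is then correct on each of these cells that has mass at least $\epsilon/(4M2^k)$. It is also correct on all inactive instances. Its error is at most $\epsilon/4+\epsilon/4$.

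\paragraph{Case 3} Neither of the above holds. Since Case 2 fails, as long as fewer than $M$ distinct $\xi$ have appeared in active instances, the next draw supplies a new one with probability at least $\epsilon/4$. The expected number of draws needed to collect $M$ is at most $4M/\epsilon$. By Markov's inequality, $m$ draws suffice with probability $0.99$. Since Case 1 fails, some carrier $z^\circ$ has $\P(X\text{ active},\,z(X)=z^\circ)<\theta$. With probability at least $1-m\theta=0.99$, no such instance is among the $m$ draws. Lemma~\ref{lem:missing} then applies, and Step 4 adds the target with probability $0.99$.
\end{proof}

\subsection{Main results: Proof of Theorem \ref{thm:main}(II)}

Given a noisy label $(z^\circ,\beta)$, the law of $z(X)$ depends on the secret bit $s_{z^\circ}$. The next lemma lets a reduction sample from such a law without knowing that bit. Let $\gamma:=1-(1-\mu)^\lambda=O(K^{-2/5})$. Let $\mathcal N$ be the law of a vector in $\F^k$ that is $0$ with probability $1-\gamma$ and uniform otherwise.

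\begin{lemma}\label{lem:sample}
There is an efficient randomized map from a carrier $z^\circ$, vectors $u_0,u_1\in\F^k$, and $\lambda$ samples in $\F^n\times\F$, to a pair $(a,b)\in\F^{k\times n}\times\F^k$. Up to statistical distance $2^{k-\lambda}$, it has the following two properties.
\begin{enumerate}
\item[(I)] If the samples are LPN samples with secret $s$ and error rate $\mu$, then $a$ is uniform and $as+b=u_{s_{z^\circ}}+\nu$, where $\nu\sim\mathcal N$ is independent of $a$.
\item[(II)] If the samples are uniform, then $(a,b)$ is uniform.
\end{enumerate}
\end{lemma}

\begin{proof}
Call the samples $(\alpha_l,y_l)$. Draw uniform $g_1,\dots,g_\lambda\in\F^k$, and set $a':=\sum_lg_l\alpha_l^\top$ and $b':=\sum_lg_ly_l$. The $g_l$ span $\F^k$ except with probability $2^{k-\lambda}$. Conditioned on any spanning choice, $a'$ is uniform, and in case (II) so is the pair $(a',b')$.

In case (I), write $y_l=\langle\alpha_l,s\rangle+\nu_l$. Then $b'=a's+\nu$ with $\nu=\sum_lg_l\nu_l$. This vector is $0$ if all $\nu_l$ vanish and is uniform otherwise, so $\nu\sim\mathcal N$. It does not involve the $\alpha_l$, so $(a',\nu)$ is within $2^{k-\lambda}$ of an independent pair with $a'$ uniform.

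Obtain $a$ by adding $u_0+u_1$ to column $z^\circ$ of $a'$, and let $b:=b'+u_0$. These shifts preserve uniformity and independence. In case (I) they give $as+b=u_0+s_{z^\circ}(u_0+u_1)+\nu=u_{s_{z^\circ}}+\nu$.
\end{proof}

If a distribution $f$ on $\F^k$ satisfies $f\ge\gamma2^{-k}$ everywhere, then
\begin{align}\label{eq:deconv}
f^\flat:=\frac{f-\gamma2^{-k}}{1-\gamma}
\end{align}
is a distribution, and $u+\nu\sim f$ for independent $u\sim f^\flat$ and $\nu\sim\mathcal N$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(II)]
We use the problem of Section~\ref{sec:hard}. By Eqn.~(\ref{eq:tv}), the noisy TV divergence of the target is $(1-\eta)(1-\sum_zp(z)^2)\ge(1-\eta)(1-4/K)$.

Let $t:=2^{K^{c_1}}$. Consider the experiment that gives the learner $t$ noisy examples, receives $h$, and computes two statistics:
\begin{itemize}
\item $S_1\in\{0,1\}$ indicates whether the first component of $h(x^*)$ equals $z^*$, where $x^*$ is a fresh instance generated from $z^*\sim p$;
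\item $S_2\in[0,1]$ is the empirical value of $\TV(\tilde P_{h\times\ny}\|\tilde Q_{h\times\ny})$ on $K^6$ fresh noisy examples.
\end{itemize}
The expected accuracy of $h$ is at most $\E S_1$. The empirical joint law on $K^2$ cells has expected $\ell_1$ error at most $K^{-2}$, so $\E S_2$ is within $O(K^{-2})$ of the expected divergence. It suffices to prove $\E S_1\le(4+o(1))/K$ and $\E S_2=O(K^{-2})$.

Every distinguisher below has size $\mathrm{poly}(t,N)$, and the security parameters $\lambda$ and $n/4$ are $K^{\Omega(1)}$. So for small enough $c_1$ the assumptions apply, and errors of size $2^{-K^{\Omega(1)}}$ keep this form after being summed over all examples. We call such errors negligible. They include the errors from rounding sampling probabilities to $\lambda$ bits.

\paragraph{Step 1: Making the matrices uniform} We change the experiment three times. The clean label of an example is always taken to be $(z,s_z)$, for the $z$ used to generate it. First, drop the conditioning on $(\pp,s)$ being good (Lemma~\ref{lem:good}). Second, let the simulator of Assumption~\ref{as:nizk} produce $\crs$ and all proofs. The seeds are now used only to compute the strings $\xi$. Third, replace each $\xi$ by a uniform string, using the security of $G$ one example at a time. Each change affects $\E S_1$ and $\E S_2$ negligibly.

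By Eqn.~(\ref{eq:feistel}), $r$ and $a$ are now independent and uniform. An instance can therefore be assembled from a pair $(a,b)$: draw a uniform $r$, invert Eqn.~(\ref{eq:feistel}) to obtain $\xi$, and attach $\pp$ and a simulated proof. It remains to generate $(H,o)$ and triples $(a,b,\ny)$ in which $b=as+z$, the matrix $a$ is uniform, and $a$ is independent of $(z,\ny)$.

\paragraph{Step 2: Embedding an LPN secret} Let $I:=\{\text{carriers }z:\omega_z=s_z\}$. This set is uniform and independent of $s$, and $|I|\ge n/4$ except with probability $e^{-n/8}$. The reduction draws $I$ and picks $I'\subseteq I$ of size $n/4$. It treats the restriction of $s$ to $I'$ as the unknown secret of Assumption~\ref{as:lpn}, whose error rate is $(n/4)^{-1/2}=\mu$. It draws the other bits of $s$ itself. The bits $\omega_z$ are determined implicitly by $I$ and $s$.

The reduction extends each challenge sample to dimension $n$, by appending uniform coefficients and adding their inner product with the known bits. This maps LPN samples to LPN samples with secret $s$, and uniform samples to uniform samples. The first $20n$ samples serve as $(H,o)$.

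\paragraph{Step 3: Generating noisy examples} By Eqn.~(\ref{eq:mask}), the law of $\ny$ does not depend on the unknown bits. So the reduction can first draw the noisy label $j=(z^\circ,\beta)$. The conditional law of $z$ is
\[
\P(z\mid\ny=j)=\frac{p(z)\,\big[(1-\eta)\one(z=z^\circ,\ s_{z^\circ}=\beta)+e_j\big]}{\P(\ny=j)} .
\]
Given $I$, the right side depends on $s$ only through the bit $s_{z^\circ}$. Let $f_0,f_1$ be the laws for the two values of this bit. The reduction knows both. We have
\[
p(z)\ge\frac\rho n=2\rho2^{-k},\qquad e_j\ge\frac{\eta}{8n},\qquad \P(\ny=j)\le\frac{1-\eta}n+\frac{2\eta}K\le\frac1n .
\]
Consequently
\[
f_0(z),\,f_1(z)\ \ge\ \frac{\eta\rho}4\,2^{-k}\ \ge\ \frac{\eta^2\zeta}8\,2^{-k}\ \ge\ \frac{K^{-3/10}}8\,2^{-k}\ \ge\ \gamma2^{-k}.
\]
The reduction draws $u_0\sim f_0^\flat$ and $u_1\sim f_1^\flat$, and applies Lemma~\ref{lem:sample} to $\lambda$ fresh samples. If $z^\circ$ is not a carrier there is only one law, and it uses $u_1=u_0$ with an arbitrary carrier. For the test instance it draws $u^*\sim p^\flat$ and applies the lemma with $u_0=u_1=u^*$. This is allowed because $p\ge2\rho2^{-k}\ge\gamma2^{-k}$.

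By Eqn.~(\ref{eq:deconv}), on LPN samples this reproduces the experiment of Step 1 up to negligible error. The reduction can compute $S_2$. It does not know $z^*=u^*+\nu$, so in place of $S_1$ it computes $S_1'$, which indicates whether the first component of $h(x^*)$ equals $u^*$.

\paragraph{Step 4: Comparing the two worlds} On LPN samples, $h(x^*)$ is conditionally independent of $u^*$ given $z^*$. Moreover
\[
\P(u^*=z^*\mid z^*)\ \ge\ \frac{(1-\gamma)p^\flat(z^*)}{p(z^*)}\ =\ 1-\frac{\gamma2^{-k}}{p(z^*)}\ \ge\ 1-\frac\gamma{2\rho}\ =\ 1-O(K^{-1/5}).
\]
So $\E S_1'\ge(1-o(1))\,\E S_1$, up to negligible error.

On uniform samples, again up to negligible error, each pair $(a,b)$ is uniform whatever the values of $u_0,u_1$ and $\ny$. Hence $h(x^*)$ is independent of $u^*$, and
\[
\E S_1'\le\max_zp^\flat(z)\le\frac1{n(1-\gamma)}=\frac{4+o(1)}K .
\]
Likewise, given $h$ and the choices made by the reduction at setup, the $K^6$ fresh labels are i.i.d.\ and independent of the fresh instances. Given the instances, each entry of the empirical joint law differs from the product of the empirical marginals by $O(\sqrt{q/K^6})$ in expectation, where $q$ is the empirical frequency of the prediction times the probability of the label. These values $q$ sum to $1$ over the $K^2$ entries, so $\E S_2=O(K^{-2})$ by Cauchy--Schwarz.

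By Assumption~\ref{as:lpn}, $\E S_1'$ and $\E S_2$ change only negligibly between the two worlds. This gives $\E S_1\le(4+o(1))/K$ and $\E S_2=O(K^{-2})$ in the original experiment.
\end{proof}

\subsection{Proof of Corollary \ref{cor:est}}

\begin{proof}
By Eqn.~(\ref{eq:rates}), estimates with error below $\zeta\eta/K$ determine $\omega$, and hence $T$, by comparison with $\eta/K$. Run Algorithm~\ref{alg} on fresh examples with the resulting matrix and $\epsilon=1/2$. This adds $\mathrm{poly}(N)$ time, so the total is at most $2^{K^{c_1}}$. If the estimates are that accurate with probability $q$, the expected accuracy is at least $q\cdot\frac23\cdot\frac12$. Theorem~\ref{thm:main}(II) gives $q\le15/K$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:grid}}

\begin{proof}
Let $t$ bound the time of the given learner at accuracy $\epsilon/6$ when $\kappa(T)\le3/2$. Run it a constant number of times for each vector of rates with sum at most $1/3$ on a grid of spacing $1/(100tK)$. Rounding the true rates down to the grid changes the law of $t$ examples by at most $0.01$ in total variation. So some output has error at most $\epsilon/6$ with probability $0.9$. Estimate all noisy accuracies to within $\epsilon/12$, and return the best output. By Eqn.~(\ref{eq:select}), its error is at most $\epsilon$.
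\end{proof}

\subsection{Proof of Theorem \ref{thm:sq}: SQ learners do not need the rates}

\begin{proof}
Let $\tau:=\epsilon/(12K)$, and call a class \emph{heavy} if its clean probability is at least $2\tau$. Let $\epsilon'\le\tau/2$ be an inverse polynomial that we fix below. For every bounded $\phi$,
\begin{align}\label{eq:one}
\E[\phi(X)\one(Y=i)]=\frac{\E[\phi(X)\one(\ny=i)]-e_i\,\E[\phi(X)]}{1-\eta}.
\end{align}

\paragraph{Learning pairs} Let $i\ne j$ with $j$ heavy. A statistical query to $\mathcal D$ conditioned on $Y\in\{i,j\}$ is a ratio of sums of expectations of the form~(\ref{eq:one}), with denominator at least $2\tau$. It can therefore be answered from noisy examples and inverse-polynomial approximations of $\eta$, $e_i$ and $e_j$.

For every pair $i\neq j$ and every triple on a sufficiently fine polynomial-size grid, run the SQ learner at accuracy $\epsilon'$ with these answers. Stop each run at its time bound, and repeat runs to boost the confidence. For each $i\ne j$ with $j$ heavy, some output $h_{ij}$ then satisfies
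\[
\P\big(Y\in\{i,j\},\ h_{ij}(X)\ne Y\big)\le\epsilon' .
\]

\paragraph{Estimating the rates} Let $\mathcal R$ consist of the sets $\{x:h(x)=j\}$, over all outputs $h$ and labels $j$, whose mass is estimated to be at least $\tau$. We estimate these masses to within $\tau/2$. For all $R\in\mathcal R$ and all $i$, estimate $\P(\ny=i\mid X\in R)$ to within $\epsilon'/\tau$, and let $\hat e_i$ be the smallest estimate over $R$. For every $R$,
\[
\P(\ny=i\mid X\in R)=e_i+(1-\eta)\,\P(Y=i\mid X\in R)\ge e_i .
\]
The set $R=\{h_{ij}=j\}$ has mass at least $2\tau-\epsilon'\ge3\tau/2$, so it belongs to $\mathcal R$, and $\P(Y=i\mid X\in R)\le\epsilon'/\tau$. Hence $|\hat e_i-e_i|\le2\epsilon'/\tau$ whenever some class other than $i$ is heavy.

\paragraph{Learning all classes} Run the SQ learner on $\mathcal D$ at accuracy $\epsilon/6$. Answer its queries through Eqn.~(\ref{eq:one}), using $\hat e_i$ and $\hat\eta:=\min\{\sum_i\hat e_i,1/3\}$. If at least two classes are heavy, all these estimates are within $2K\epsilon'/\tau$ of the truth. We choose $\epsilon'$ so that the answers are then within the learner's tolerance, and the output has error at most $\epsilon/6$. If only one class is heavy, the constant classifier for that class has error at most $2\tau K=\epsilon/6$.

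Finally, choose among this output and the $K$ constants by noisy accuracy, as in the proof of Proposition~\ref{prop:grid}. There are polynomially many runs and estimates. With polynomially many fresh examples and repetitions, all of them succeed together with probability at least $2/3$.
\end{proof}

\end{document}
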